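# How Much Faster Than the EM Algorithm Is the SEM Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian mixtures, the usual implementation of the SEM algorithm is about twice as fast as the EM algorithm. We show that over a run of many rounds the gap is much larger. First, we give an implementation that has exactly the distribution of the SEM algorithm. For $K$ components and $N\ge K^3$ arbitrary points, it performs $T$ rounds in expected time $NT+NK\sqrt T$, up to logarithmic factors and a polynomial in the dimension, as long as no component degenerates. In long runs it evaluates $1+o(1)$ densities per point and round instead of $K$. Second, assuming the Strong Exponential Time Hypothesis, we show that the term $NK\sqrt T$ is essentially optimal, and that computing $T$ rounds of the EM algorithm needs time essentially $NKT$.

## 1 Introduction

A mixture of $K$ Gaussians is usually fitted to $N$ points in $\mathbb R^D$ with the Expectation-Maximization (EM) algorithm [2]. Each round computes the responsibility of every component for every point and then refits each component to the points weighted in this way. The Stochastic EM (SEM) algorithm [3] draws one label per point from the responsibilities and refits each component to its own points only.

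Blömer, Bujna and Kuntze [1] showed that on large inputs the two updates are close. They also pointed out that the SEM algorithm might be up to $K$ times faster, because each point enters only one refit. For Gaussian mixtures, however, they count $2KND^2$ multiplications per EM round and $KND^2$ per SEM round. The speedup is only 2, since all $NK$ responsibilities are still computed in order to draw $N$ labels.

In this paper we ask whether the factor 2 belongs to the SEM algorithm or only to its implementation. That is, we compare the best possible implementations of a run of either algorithm.

**Related Work.** Most methods that avoid the factor $K$ change the algorithm. They truncate the responsibilities [4, 5], or they replace the exact draw by Metropolis–Hastings steps with outdated proposals [6]. Exact samplers rely on geometric search. The cost of Canopy [7] depends on the intrinsic dimension of the parameters, and the sampler of [8] needs an index that returns the $\sqrt K$ most likely labels. We are not aware of an earlier exact implementation with a guarantee of $o(NK)$ density evaluations per round that does not rely on such geometry.

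Several of our tools are known. Elkan [9] accelerates $k$-means by bounds that are loosened as the centers move. Rejection sampling from outdated softmax weights is used in convex optimization [10, 11], and [11] charges the cost of maintaining the weights to the total movement of the iterates. There, the functions are Lipschitz and the method is designed to move little. Neither is true here. For the EM algorithm, the gain in likelihood is known to bound the Kullback–Leibler divergence between successive models [12]. We need a stochastic version of this fact.

Conditional lower bounds are known for a single batch of Gaussian kernel or softmax sums [13, 14], and we borrow from [15] the idea of recovering counts from such sums by interpolation. These bounds do not add up over the rounds, because only the initial model of a run can be chosen freely. As in Vattani's construction for $k$-means [16], the data have to steer the algorithm.

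**Our Contribution.** We keep the model of [1], in which weights, means and full covariances are all learned. First, we show that the factor $K$ is attained in long runs, without changing the distribution of the run and without assuming separation or a generative model (Thm. 1). Second, we prove conditional lower bounds for whole runs of both algorithms (Thm. 2 and Thm. 3). For $T\le K^2$ and large $N$, they determine both complexities up to subpolynomial factors and a polynomial in $D$. The SEM algorithm costs $NK\sqrt T$, whereas the EM algorithm costs $NKT$.

## 2 Running Time for Gaussian Mixtures

In this section we describe the implementation, state the three theorems and prove the first one.

### 2.1 Gaussian Mixtures

Let $X=(x_1,\dots,x_N)$ be points in $\mathbb R^D$ whose spread in every coordinate is at most $\Delta$, and let $2\le K\le N$. A model $\theta$ consists of weights $w_k$, means $\mu_k$ and covariances $\Sigma_k$. Its responsibilities are $p_{nk}\propto w_k\,\mathcal N(x_n|\mu_k,\Sigma_k)$, normalized over $k$.

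For labels $z\in\{1,\dots,K\}^N$, let $\theta(z)$ consist of the relative sizes, means and covariances of the $K$ clusters. An SEM round draws the labels independently with $\Pr(z_n=k)=p_{nk}$ and returns $\theta(z)$. An EM round uses the $p_{nk}$ themselves as a fractional assignment.

Fix $0<\alpha\le1$ and $0<\sigma\le\Delta$. We call a model *regular* if $w_k\ge\alpha/K$ and $\det\Sigma_k\ge\sigma^{2D}$ for all $k$. A *run* starts from any model $\theta_0$ and produces $\theta_1,\theta_2,\dots$. It ends after $T$ rounds, or earlier if a round produces a model that is not regular. We set
$$\Lambda=D\ln(\Delta/\sigma)+2D+4\ln N+4 .$$

For a regular model let $q_{nk}=(x_n-\mu_k)^T\Sigma_k^{-1}(x_n-\mu_k)$, and define the costs
$$\ell_{nk}=\ln\frac1{w_k}+\frac12\ln\frac{\det\Sigma_k}{\sigma^{2D}}+\frac{q_{nk}}2+D+3\ln N+4,\qquad L_n=-\ln\sum_k e^{-\ell_{nk}} .$$
Then $p_{nk}=e^{L_n-\ell_{nk}}$, and $\sum_nL_n$ is the negative log-likelihood up to a constant. Computing one $\ell_{nk}$ is called an *evaluation*. It takes $D^2+O(D)$ multiplications.

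Every regular model of the form $\theta(z)$ satisfies
$$L_n\ge 2\ln N+4\qquad\text{and}\qquad\sum_nL_n\le\sum_n\ell_{nz_n}\le N\Lambda. \tag{1}$$
For the last inequality, note that $\sum_nq_{nz_n}=ND$, that $\det\Sigma_k\le\Delta^{2D}$, and that the entropy of the weights is at most $\ln K$.

We measure a step between regular models $\theta$ and $\theta'$ by
$$E_k=\mathrm{KL}\big(\mathcal N(\mu_k',\Sigma_k')\,\|\,\mathcal N(\mu_k,\Sigma_k)\big)+\frac{w_k}{w_k'}-1-\ln\frac{w_k}{w'_k},\qquad E=\sum_kw_k'E_k .$$
We call $\delta_k=\min\{1,20\sqrt{E_k}\}$ the *movement* of component $k$.

### 2.2 A Lazy Implementation

Each point stores lower bounds $b_{nk}\le\ell_{nk}$ and draws its label by rejection sampling. The bounds for a component are renewed only when it has moved far enough. How far depends on the point, since the cost of an outlier reacts strongly to a small movement. Therefore each point has a *scale* $s_n$, a power of two between $8$ and $4N\Lambda$.

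Fix $0<\eta\le1$. We use two operations.

- To *refresh* $b_{nk}$, evaluate $\ell_{nk}$ and set $b_{nk}=e^{-\eta/s_n}\ell_{nk}$.
- To *rebuild* point $n$, evaluate all $\ell_{nk}$, choose $s_n$ with $2L_n\le s_n<4L_n$, and set all $b_{nk}$ as above.

The numbers $e^{-b_{n1}},\dots,e^{-b_{nK}}$ are kept in a binary tree of partial sums. This allows updates and draws in time $O(\log K)$, and it provides $\hat L_n=-\ln\sum_ke^{-b_{nk}}$. The points of each scale are kept in a list.

> **LazySEM**$(X,\theta_0,\eta)$
>
> Perform the first round in the usual way and rebuild all points. Set a counter $A_{k,s}=0$ for every component $k$ and scale $s$. Then repeat the following steps, stopping as soon as the run ends.
>
> 1. For each $n$, draw $k$ with probability proportional to $e^{-b_{nk}}$, evaluate $\ell_{nk}$, and accept $z_n=k$ with probability $e^{b_{nk}-\ell_{nk}}$. Repeat until a label is accepted.
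> 2. Replace the model by $\theta(z)$ and compute the movements $\delta_k$.
> 3. Add $\delta_k$ to each $A_{k,s}$. If $A_{k,s}\ge\eta/s$, reset it to $0$ and refresh $b_{nk}$ for all $n$ with $s_n=s$.
> 4. Rebuild each point with $\hat L_n\notin[s_n/16,\,s_n]$.

### 2.3 Cost of a Run

The first theorem holds for every data set and every initial model. As in [1], we count operations on real numbers.

**Theorem 1 (Upper bound for SEM).** *The labels and models produced by LazySEM have the same joint distribution as those of the SEM algorithm. The expected number of evaluations in a run is at most*
$$e^{8\eta}NT+O\!\left(\frac{\Lambda\ln(N\Lambda)}{\eta\sqrt\alpha}\cdot NK\left(\sqrt{\Lambda T}+TD\sqrt{\frac{K\ln N}{N}}\right)\right).$$
*Apart from the usual maximization steps, the remaining work is $O(\log K)$ per evaluation and $O(N+KD^3+K\ln(N\Lambda))$ per round.*

Suppose that $T/K^2$ and $N/K^3$ are large compared with $\Lambda^7/\alpha$, and let $\eta\to0$ slowly. Then $1+o(1)$ evaluations per point and round suffice. Counted as in [1], an average round is dominated by $2ND^2$ multiplications, against $2KND^2$ for the EM algorithm.

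The next two theorems concern randomized algorithms on a word RAM. Fix $\kappa,\tau>0$ with $\kappa+\tau\le1/25$, and consider instances with $K=\Theta(N^\kappa)$ and $T=\Theta(N^\tau)$. Input numbers have $B\ge\log N$ bits before and after the binary point. We take $\alpha=1/2$ and $\sigma=2^{-B}$, so $\Lambda=O(DB)$. On these instances, Thm. 1 gives expected time $(NT+NK\sqrt T)\,\mathrm{poly}(D,B)$.

The *Orthogonal Vectors* problem asks whether two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^{c\log m}$ of size $m$ contain $a\in\mathcal A$ and $b\in\mathcal B$ with $\langle a,b\rangle=0$. The *OV hypothesis* states that there is no $\varepsilon>0$ such that, for every $c$, a randomized algorithm solves it in time $O(m^{2-\varepsilon})$. It follows from the randomized Strong Exponential Time Hypothesis [17].

**Theorem 2 (Lower bound for SEM).** *Assume the OV hypothesis, and let $\tau\le2\kappa$ and $\varepsilon>0$. No algorithm samples the sequence of weights of an SEM run, up to total variation distance $1/10$, in expected time $N^{1-\varepsilon}K\sqrt T\,\mathrm{poly}(D,B)$.*

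Hence the term $NK\sqrt T$ is needed when it dominates $NT$. The third theorem shows that the EM algorithm admits no comparable saving.

**Theorem 3 (Lower bound for EM).** *Assume the OV hypothesis, and let $\varepsilon>0$. No algorithm computes the sequence of weights of an EM run to within $2^{-B}$, with probability $9/10$, in expected time $N^{1-\varepsilon}KT\,\mathrm{poly}(D,B)$.*

### 2.4 Remarks

**Limitations.** Thm. 1 is asymptotic. It promises nothing for short runs such as the 50 rounds studied in [1], and we report no experiments. LazySEM stores $O(NK)$ additional numbers. If degenerate components are replaced, each replacement starts a new run.

For $T>K^2$ the term $NT$ is necessary if the labels are output, but we do not prove this when only the models are wanted. Both lower bounds concern the iterates of the two algorithms, not other ways of reaching a high likelihood. In the hard instances, $D$ is a small power of $N$.

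**Precision.** The models of an SEM run are functions of the labels, so their bit length does not grow. To run LazySEM on a word RAM, one uses floating point numbers of $\mathrm{poly}(D,B)$ bits and rounds $\delta_k$ up and $b_{nk}$ down. A union bound over the draws then gives a total variation error below $2^{-B}$.

The proofs of Thm. 2 and Thm. 3 use only $B=O(\log N)$. Thus the accuracy in Thm. 3 is inverse polynomial, although much finer than the sampling noise of an SEM round.

### 2.5 Proof of the Upper Bound

We first show that the movement controls the *relative* change of the costs, uniformly over all points. Primes refer to $\theta'$.

**Lemma 1.** *If $\delta_k<1$, then $|\ell'_{nk}-\ell_{nk}|\le\delta_k\ell_{nk}/4$ for all $n$. In particular, $|\ln(\ell'_{nk}/\ell_{nk})|\le\delta_k$.*

*Proof.* Let $u=\sqrt{E_k}<1/20$. The quantities $E_k$, $q_{nk}$ and $\ell'_{nk}-\ell_{nk}$ are affine invariant, so we compute them in coordinates with $\mu_k=0$ and $\Sigma_k=I$. If $\lambda_i$ are the eigenvalues of $\Sigma_k'$, the divergence in $E_k$ equals $\frac12\|\mu'_k\|^2+\frac12\sum_i(\lambda_i-1-\ln\lambda_i)$. From $e^y-1-y\ge\min\{y^2,1\}/3$ we get
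$$\|\mu_k'\|^2\le2u^2,\qquad\sum_i(\ln\lambda_i)^2\le6u^2,\qquad|\ln(w_k/w_k')|\le\sqrt3\,u .$$
Thus $|1/\lambda_i-1|\le2.8u$ and $\big|\|x_n-\mu'_k\|^2-q_{nk}\big|\le1.6u(q_{nk}+1)$. Together these give $|q'_{nk}-q_{nk}|\le5u(q_{nk}+1)$. Hence
$$|\ell'_{nk}-\ell_{nk}|\le u\Big(\sqrt3+\tfrac12\sqrt{6D}+\tfrac52(q_{nk}+1)\Big)\le5u\,\ell_{nk}.\qquad\square$$

The next lemma limits the number of rebuilds. It says that $L_n$ can grow only if the components responsible for $x_n$ move.

**Lemma 2.** *Let $\bar\delta=\sum_kp_{nk}\delta_k$. Then $\min\{1,\ln(L_n'/L_n)\}\le5\bar\delta+1/N$.*

*Proof.* We may assume $\bar\delta\le1/2$. The components with $\delta_k<1$ have total responsibility $P\ge1-\bar\delta$. By Lemma 1 and Jensen's inequality,
$$e^{L_n-L_n'}\ge\sum_{k:\,\delta_k<1}p_{nk}e^{-\delta_k\ell_{nk}}\ge P\exp\Big(-\frac1P\sum_kp_{nk}\delta_k\ell_{nk}\Big).$$
We have $\ell_{nk}=L_n+\ln(1/p_{nk})$, and $p\ln(1/p)\le2p\ln N+N^{-2}$ for all $p\in(0,1]$. By (1), the last sum is therefore at most $2\bar\delta L_n+1/N$. So $L_n'-L_n\le2\bar\delta+4\bar\delta L_n+2/N$. Dividing by $L_n\ge4$ yields the claim. $\square$

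From now on, $\sum_t$ ranges over the steps $\theta_t\to\theta_{t+1}$ of the run with $t\ge1$ and $\theta_{t+1}$ regular. The likelihood of an SEM run is not monotone, but it still pays for the movement up to a small error per round.

**Lemma 3.** *For the SEM algorithm, $\mathbb E\sum_tE^{(t)}\le\Lambda+O(TKD^2\ln N/N)$.*

*Proof.* Let $\theta'=\theta(z)$. Gaussian log-densities are quadratic, so their averages over cluster $k$ equal their expectations under $\mathcal N(\mu_k',\Sigma_k')$. This gives
$$NE=\ln\frac{p(X,z|\theta')}{p(X,z|\theta)}=\sum_n(L_n-L_n')+\ln Y,\qquad Y=\frac{p(z|X,\theta(z))}{p(z|X,\theta)} .$$
Over the run, the first term telescopes to at most $N\Lambda$ by (1).

Set $Y=0$ if $\theta(z)$ is not regular. Given the past, the expectation of $Y$ is $S=\sum_zp(z|X,\theta(z))$, where the sum is over all $z$ with regular $\theta(z)$. By Jensen's inequality, $\ln(1+Y)$ has conditional expectation at most $\ln(1+S)$. It remains to show $S\le N^{O(KD^2)}$. (This is a Shtarkov sum. Bounds of this kind are known for logistic regression [18].)

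Let $g_{nk}$ be independent standard Gumbel variables. The labeling $n\mapsto\arg\max_k(g_{nk}-\ell_{nk})$ has distribution $p(\cdot|X,\theta)$, see e.g. [8]. So $S$ is the expected number of $z$ that are obtained in this way, without ties, from their own model $\theta(z)$.

Now fix $g$. The costs are the values of $K$ quadratic polynomials, which have $M=K\binom{D+2}2$ coefficients in total. The labeling is determined by the signs of fewer than $N^3$ affine functions of these coefficients. The corresponding hyperplanes cut $\mathbb R^M$ into at most $N^{3M}$ open cells, and every labeling without ties occurs on one of them. Hence $S\le N^{3M}$. $\square$

*Proof of Theorem 1.* **Correctness and sampling.** After Step 3, the movements of component $k$ since $b_{nk}$ was last set add up to less than $\eta/s_n<1$. By Lemma 1,
$$\beta\,\ell_{nk}\le b_{nk}\le\ell_{nk},\qquad\text{where }\beta=e^{-2\eta/s_n}.$$
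A rebuild preserves these inequalities. So Step 1 is a valid rejection sampler, and given the past it draws independent labels with probabilities $p_{nk}$.

Using $\sum_ky_k^\beta\le K^{1-\beta}(\sum_ky_k)^\beta$ and $\ln K\le L_n$, we get
$$0\le L_n-\hat L_n\le(1-\beta)(L_n+\ln K)\le4\eta L_n/s_n\le L_n/2. \tag{2}$$
Hence $L_n/2\le s_n\le16L_n$ holds after Step 4. A proposal is therefore accepted with probability $e^{\hat L_n-L_n}\ge e^{-8\eta}$, and Step 1 uses at most $e^{8\eta}NT$ evaluations in expectation.

**Refreshes.** Let $\Phi=\mathbb E\sum_t\sqrt{E^{(t)}}$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\Phi\le\sqrt{\Lambda T}+O\big(TD\sqrt{K\ln N/N}\big).$$
By (1) we have $\sum_ns_n\le16N\Lambda$, so at most $16N\Lambda/s$ points have scale $s$. The counter $A_{k,s}$ is reset at most $(s/\eta)\sum_t\delta_k^{(t)}$ times. Moreover,
$$\sum_k\delta_k\le20\Big(\sum_k1/w'_k\Big)^{1/2}\sqrt E\le20K\sqrt{E/\alpha}.$$
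There are $O(\ln(N\Lambda))$ scales. In total, Step 3 uses $O\big(NK\Lambda\ln(N\Lambda)\,\Phi/(\eta\sqrt\alpha)\big)$ evaluations in expectation.

**Rebuilds.** By (2), a rebuild with $\hat L_n<s_n/16$ decreases the scale. A rebuild with $\hat L_n>s_n$ occurs only if $L_n$ has doubled since the previous rebuild. If point $n$ has $U_n$ rebuilds of the second kind, it thus has $O((1+U_n)\ln(N\Lambda))$ rebuilds in total. With $r_k=\sum_np_{nk}$, Lemma 2 gives
$$\ln2\cdot\sum_nU_n\le\sum_t\Big(1+5\sum_kr_k^{(t)}\delta_k^{(t)}\Big).$$
In each step,
$$\sum_kr_k\delta_k\le N\sum_kw_k'\delta_k+\sum_k|r_k-Nw_k'|\le20N\sqrt E+\sum_k|r_k-Nw'_k| .$$
Given the past, $Nw_k'$ has mean $r_k$ and variance at most $r_k$. So the last sum has expectation at most $\sqrt{KN}$. Since a rebuild takes $K$ evaluations, all rebuilds together take $O\big(K\ln(N\Lambda)(N+N\Phi+T\sqrt{KN})\big)$ in expectation.

Adding the three contributions and the $NK$ evaluations of the first round proves the bound. The remaining work is immediate from Sec. 2.2. $\square$

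## 3 Hard Instances

We construct data sets on which some components, the *workers*, pass through a prescribed sequence of covariances that encode the vectors of $\mathcal B$. The vectors of $\mathcal A$ become data points, the *probes*. The weights then reveal whether some probe is orthogonal to some encoded vector.

### 3.1 Orthogonal Vectors

Given an instance of size $m$, let $K=\lceil m^\kappa\rceil$ and $T=\lceil m^\tau\rceil$. Throughout, $m$ is large. The constant $\varepsilon'>0$ is small in terms of $\kappa$, $\tau$, $\varepsilon$ and the degree of the polynomial in the theorem, but it does not depend on $c$.

Split the coordinates into $\nu=\lceil c/\varepsilon'\rceil$ groups of nearly equal size. Introduce one new coordinate for each pair of a group and a bit pattern on it. A vector $b$ marks its own pattern in each group, and a vector $a$ marks all patterns that it is not orthogonal to. This preserves orthogonality, and every $b$ now has exactly $\nu$ ones. After padding with zeros, the dimension is $d=\Theta(m^{\varepsilon'})$. We may assume $0\notin\mathcal A$, $d=o(m^{1/100})$ and $d^3\le\min\{K,\sqrt T\}$.

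We will solve a subproblem with $|\mathcal A|=\Omega(m/d^{10})$ and $|\mathcal B|=H$ by one run with $N=\Theta(m)$, $D=O(d)$ and $B=O(\log m)$, plus $m\,\mathrm{poly}(d)$ further work. Here $H=\Omega(K\sqrt T/d)$ for the SEM algorithm and $H=\Omega(KT)$ for the EM algorithm.

This suffices. The instance splits into $O(d^{10}m/H)$ subproblems, and we repeat each of them $O(\log m)$ times to reduce the error. An algorithm as in Thm. 2 or Thm. 3 then solves the instance in time $(m^{2-\varepsilon}+m^{2-\kappa})\,\mathrm{poly}(d)$, contradicting the OV hypothesis.

### 3.2 Token Games and Data Sets

We describe the intended run by a game with $K$ *players*. Each player has one of seven *roles*, two of which are worker and *host*. Each player owns $d$ *cells*, and each cell has a *base*, which is $1$ unless stated otherwise.

A *token* has at most three admissible cells, whose owners have different roles and are not hosts. It has a positive *load* at each of these cells. A *position* puts every token into one of its admissible cells. The *size* of a cell is its base plus the loads of the tokens in it. The *price* of an admissible cell for a token is the token's load there divided by the size of the cell. In a *move*, all tokens simultaneously go to their cheapest cells.

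Let $\gamma=m^{-1/20}$. A play of $T$ moves is *robust* if

- there are at most $1/\gamma$ tokens;
- all loads lie in $[\gamma,4]$, and all bases and sizes lie in $[1/4,4]$;
- in every move, each token's cheapest cell is cheaper than its other cells by a factor of at least $1+\gamma$.

**Coordinates.** Let $C=\nu+15$ and $W=m^{C+10}$, and let $n_0\in[m/K,2m/K)$ be a power of two. The space has one block of coordinates $(u,u',y_1,\dots,y_d)$ per role, so $D=7(d+2)$.

The *local coordinates* of player $k\in\{1,\dots,K\}$ are $(u-2,\;u'-mku,\;y)$ in the block of its role, together with all other coordinates divided by $W$. Its *address* is $(u,u')=(2,2mk)$. We describe component $k$ in the local coordinates of player $k$. This affects neither algorithm, because the updates are affine equivariant and all $K$ coordinate maps have the same determinant.

**Points.** There are three kinds of points. Any block that we do not specify is set to $(0,m,0,\dots,0)$.

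- *Ballast.* Each player has $n_0$ ballast points. Their local coordinates are the rows of $D$ non-constant columns of the Sylvester–Hadamard matrix of order $n_0$, with $y_i$ multiplied by the square root of the base of cell $i$.
- *Token points.* Each token gives two points. Suppose cell $i$ of player $k$ is admissible with load $\lambda$. In the block of that player's role, both points have the address of $k$. One has $y=\sqrt{n_0\lambda/2}\,\mathbf e_i$ and the other has the opposite $y$.
- *Probes.* Each $a\in\mathcal A$ gives one point and is allotted to a host, with at most $n_0/d^{10}$ probes per host. Its worker block is $(0,\zeta,Ra)$. Its host block has the address of its host and $y=y_a\mathbf e_1$. The numbers $\zeta,R,y_a\in[0,d^2]$ are chosen later.

In both applications at least $K/2$ players are hosts, so there is room for $\Omega(m/d^{10})$ probes. We have $N=(1+o(1))Kn_0$.

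**Intended models.** Let $z^t$ assign ballast to its player, probes to their hosts, and token points to the owner of the token's cell at time $t$. Put $\bar\theta_t=\theta(z^t)$. The run starts from $\bar\theta_0$. We round all input numbers to within $W^{-2}$, so $B=O(\log m)$ bits suffice.

Consider a player that is not a host. Under $z^t$ it has $n'$ points, where $n_0\le n'\le n_0+2/\gamma$. Let $v_1,\dots,v_d$ be the sizes of its cells. Up to entrywise errors $O(m^3/W)$, its mean is $0$ and its covariance is diagonal, with
$$\text{variance }v_i\,n_0/n'\text{ in coordinate }y_i\qquad\text{and}\qquad n_0/n'\text{ in all other coordinates.} \tag{3}$$
The parameters of a host do not depend on $t$. Its mean is $O(d^{-8})$ and its covariance is $I+O(d^{-6})$ in norm. Thus its Mahalanobis term $q$ at its probe $a$ is $y_a^2+O(1)$.

Call two models *$\epsilon$-close* if their weights, local means and local covariances differ entrywise by at most $\epsilon$.

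**Lemma 4.** *Let the play be robust and let $\theta$ be $m^{-10}$-close to $\bar\theta_t$. Then $\theta$ is regular. If $t<T$, every responsibility $p_{nk}$ under $\theta$ is at most $e^{-\sqrt m}$, unless $k=z_n^{t+1}$ or $x_n$ is a probe and $k$ is a worker.*

*Proof.* All weights are $(1+o(1))/K$, all local means are $o(1)$, and all local covariances have eigenvalues in $[1/5,5]$. This gives regularity. It also shows that $\ell_{nk}=q_{nk}/2+O(d)$ up to a common constant.

Every point has $q_{nk}=O(m)$ for $k=z_n^{t+1}$. Call a player *unrelated* to a point in the following cases:

- the point is ballast of another player;
- it is a token point, and the player owns none of the token's admissible cells;
- it is a probe, and the player is neither its host nor a worker.

In each case the point has a local coordinate of absolute value at least $m/2$. For ballast of a different role, this is $y_1=\pm W$. Otherwise it is $u'-mku$, where for ballast we use $u\in\{1,3\}$. Hence $q_{nk}=\Omega(m^2)$ for unrelated players.

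Finally, consider a token point and an admissible cell. By (3), the owner of this cell has $q_{nk}=\frac{n_0}2\cdot\text{price}+O(1/\gamma)$. The lowest price is below the others by at least $\gamma^2/4$. Since $n_0\gamma^2\ge m^{0.86}$, the claim follows. $\square$

### 3.3 Delivering Tokens on Schedule

The next lemma lets us put tokens into the cells of the workers at prescribed times. Fix $0<\rho\le1/100$. A *parcel* is a set of tokens together with a window $[t_1,t_2)$, where $2\le t_1<t_2\le T$. Each of its tokens has a *target* cell of a worker and a given load there. These loads add up to at most $\rho$.

**Lemma 5.** *For any set of at most $1/(100\rho)$ parcels, one can add four players, in four further roles, and $2T$ tokens such that the following holds. As long as all target cells have sizes in $[e^{-\rho},e^\rho]$, each token of a parcel is in its target exactly during its window.*

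*The new bases and sizes lie in $[1/4,4]$. Each new load is at most $4$, and it is either $\Omega(1/T)$ or at least the token's target load. All these tokens choose their cells with a margin of a factor $1+\Omega(\min\{\rho,1/T\})$.*

*Proof.* The players are a *donor*, a *collector*, and a partner for each. Each of them uses one cell. Let $g=1/(4T)$. We will arrange that the donor's cell has size $s_t$ and the collector's cell has size $s'_t$ at time $t$, where $s_0=3/2$, $s_0'=1$ and
$$s_{t-1}-s_t=g+8\rho\cdot\#\{\text{parcels with }t_1\in\{t,t+1\}\},$$
$$s'_t-s'_{t-1}=g+8\rho\cdot\#\{\text{parcels with }t_2\in\{t,t+1\}\}.$$
Both sequences stay in $[1,3/2]$. For every parcel, the ratios $s_{t_1-2}/s_{t_1-1}$ and $s'_{t_2-1}/s'_{t_2-2}$ are at least $1+16\rho/3\ge e^{4\rho}$.

A token with target load $\lambda$ gets load $\lambda e^{2\rho}s_{t_1-1}$ at the donor and load $\lambda e^{2\rho}s'_{t_2-2}$ at the collector. It starts at the donor. Its prices at time $t$ are as follows.

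- At the target, the price lies in $[\lambda e^{-\rho},\lambda e^\rho]$.
- At the donor, it is at most $\lambda e^{-2\rho}$ for $t\le t_1-2$ and at least $\lambda e^{2\rho}$ afterwards.
- At the collector, it is at least $\lambda e^{2\rho}$ for $t\le t_2-2$ and at most $\lambda e^{-2\rho}$ afterwards.

So the token reaches the target at time $t_1$ and the collector at time $t_2$.

It remains to produce the sizes $s_t$. Let $\beta_l$ be $s_{l-1}-s_l$ minus the donor loads of the parcels with $t_1=l$. A parcel has total donor load at most $2\rho$, so $\beta_l\ge g$. Also $\sum_l\beta_l\le1/2$. For $l=1,\dots,T$ we add a token that starts at the donor and is meant to reach the partner at time $l$. Its load is $\beta_l$ at the donor and $\beta_lQ_{l-1}/(1+g/4)$ at the partner. Here $Q_t=v_t/s_t$, where $v_t$ is the intended size of the partner's cell. This size is defined recursively from $v_0=1$ by adding the loads. The bases are $s_T$ for the donor and $1$ for the partner.

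In each step $Q_t$ grows by a factor of at least $1+2g/3\ge(1+g/4)^2$. At time $t$, the ratio of the prices of token $l$ at the partner and at the donor is $Q_{l-1}/((1+g/4)Q_t)$. This is at least $1+g/4$ for $t\le l-2$ and at most $1/(1+g/4)$ for $t\ge l-1$, as required.

For the collector, define $\beta_l$ in the same way from $s'$ and the arriving parcels. Now token $l$ passes from the partner to the collector. Its load at the partner is $\beta_lQ_{l-1}(1+g/4)$, where $Q_t=v_t/s'_t$ and $v_0=1$. The bases are $1$ for the collector and $v_T$ for the partner. Here $Q_t$ decreases, and the price inequalities are reversed.

In both cases $|v_l/v_{l-1}-1|\le\frac{17}{16}\beta_l$, so $v_t\in[0.4,2]$. Induction on $t$ shows that all tokens follow the schedule. $\square$

### 3.4 Proof of the Lower Bounds

A labeling only reacts to substantial changes of the densities. For Thm. 2 we therefore let every worker swing back and forth about $\sqrt T$ times, taking about $\sqrt T$ rounds for each swing.

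*Proof of Theorem 2.* Let $J=\lfloor\sqrt T/100\rfloor$ and $h=1/(200J)$. We use $K_1=\lfloor K/(100d)\rfloor$ workers. We index $\mathcal B$ as $b^{k,f}$ with $1\le k\le K_1$ and $1\le f\le J$, so $H=K_1J$. Each worker has its own *holder*, which is the seventh role.

**Registers.** Cell $i$ of a worker has base $1-2h$, and cell $i$ of its holder has base $e^{-Jh}$. The two cells share $J$ tokens and form a *register*. Token $l$ has load $e^{lh}-e^{(l-1)h}$ at the worker and load $e^{-(l-1)h}-e^{-lh}$ at the holder. The ratio of these loads is $e^{(2l-1)h}$.

The register is in *state* $j$ if exactly the tokens $1,\dots,j$ are at the worker. All registers start in state $0$. In addition, the worker's cell may contain one *control token* of load $4h$. In state $j$, the holder's cell has size $e^{-jh}$. The worker's cell has size $e^{jh}+2h$ with a control token and $e^{jh}-2h$ without one.

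The logarithm of the ratio of the two sizes is thus within $h/10$ of $(2j+2)h$ or $(2j-2)h$, respectively. Token $l$ chooses the worker if and only if this logarithm exceeds $(2l-1)h$. So the next state is $\min\{j+1,J\}$ with a control token, and $\max\{j-1,0\}$ without one.

**Schedule.** Whenever $b_i^{k,f}=0$, we deliver a control token to cell $i$ of worker $k$ for the window $[2fJ,(2f+1)J)$. We apply Lemma 5 with $\rho=1/100$ to each parcel separately. The sizes of the workers' cells stay in $[e^{-\rho},e^\rho]$, as the lemma requires.

A parcel holds $\lfloor J/2\rfloor$ control tokens, so $J+3K_1d$ parcels suffice. Since $T\le K^2$, we have used at most $2K_1+4J+12K_1d\le K/2$ players. All others are hosts. There are $O(KT)$ tokens, all loads are $\Omega(1/T)$, and all margins are $1+\Omega(1/T)$. Hence the play is robust.

During $[2fJ,(2f+2)J]$, the registers of worker $k$ with $b^{k,f}_i=1$ remain in state $0$. Its other registers reach state $J$ at time $(2f+1)J<T$ and return to $0$ by the end of the interval. Outside these intervals all states are $0$.

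**Probes.** Let $\chi=1-e^{-Jh}=1-e^{-1/200}$. Choose $\zeta=0$, $R=d$ and $y_a^2=d^2(\|a\|_1e^{-Jh}+\chi/2)$. Consider a worker with states $j_1,\dots,j_d$. By (3) and $d^3h=O(1)$, the log-odds of this worker against the host at probe $a$ are
$$\frac{d^2}2\Big(\frac\chi2-\sum_ia_i\big(e^{-j_ih}-e^{-Jh}\big)\Big)+O(d). \tag{4}$$

Suppose there is no orthogonal pair. Then at all times, for every worker and every $a$, some $i$ has $a_i=1$ and $j_i=0$. So (4) is $-\Omega(d^2)$. By Lemma 4 and a union bound, the SEM algorithm draws exactly $z^1,\dots,z^T$ with probability $1-o(1)$.

Suppose instead that $\langle a,b^{k,f}\rangle=0$. Then (4) is $\Omega(d^2)$ at time $(2f+1)J$. So with probability $1-o(1)$ the run deviates from $z^1,\dots,z^T$, at the latest in the following round. By Lemma 4, with probability $1-o(1)$ the first deviation consists only of probes that go to workers. It therefore lowers the total weight of the hosts by at least $1/N$.

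Comparing the sampled weights with those of $\bar\theta_1,\dots,\bar\theta_T$ thus decides the subproblem with error probability at most $1/10+o(1)$. The theorem follows from Sec. 3.1. $\square$

The EM update also records tiny changes of the densities. This allows every worker to test a new vector every few rounds.

*Proof of Theorem 3.* We use $\lfloor K/4\rfloor$ workers and the four players of Lemma 5. All other players are hosts. Let $\rho=1/(100T)$, $\lambda=\rho/(Kd)$ and $\xi=\lambda/(2\nu)$. The cells of the workers have base $1-\lambda$.

**Schedule.** A *slot* is a pair $(k,t)$ of a worker and a time $2\le t<T$. Each $b\in\mathcal B$ receives $\nu+1$ slots, numbered $j=0,\dots,\nu$. This allows $H=\Omega(KT)$. Unused slots are treated like slots with $j=0$.

For each such $t$ there is one parcel with window $[t,t+1)$, containing one token for every cell of every worker. If $(k,t)$ is slot $j$ of $b$, we choose the loads in $[\lambda/2,\lambda]$ so that the cells of worker $k$ have sizes
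$$v_i=1/(1+j\xi b_i)$$
at time $t$. Lemma 5 applies. The play is robust because $KTd=o(m^{1/20})$.

**Probes.** Choose $R=1$, $\zeta^2=2C\ln m$ and $y_a^2=\|a\|_1$. In every slot the worker has $n'=n_0+2d$ points. Put $\omega=\exp(-\xi n'/(2n_0))$. By (3), in slot $j$ of $b$ the odds of the worker against the host at probe $a$, under $\bar\theta_t$, are
$$(1+j\xi)^{\nu/2}\,\pi_a\,\omega^{j\langle a,b\rangle}\,\big(1+O(m^{-C})\big). \tag{5}$$
Here $\pi_a=\Theta(m^{-C})$ does not depend on the slot. At times $0$ and $1$ the odds are also $O(m^{-C})$.

**The EM run.** We claim that the EM iterate $\theta_t$ is $m^{5-C}$-close to $\bar\theta_t$. This holds for $t=0$. Suppose it holds for some $t<T$. Then Lemma 4 applies. Moreover, passing from $\bar\theta_t$ to $\theta_t$ changes the odds above by a factor $1+O(m^{6-C})$, since a probe has squared local norm $O(d)$ for its host and for every worker.

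Hence the responsibilities differ from $z^{t+1}$ in only two ways. Each probe gives a share $O(m^{-C})$ to each worker. In addition, there are shares of at most $e^{-\sqrt m}$, at points whose local coordinates are polynomial in $m$. The local moments of every component therefore differ from those of $\bar\theta_{t+1}$ by $O(NKd\,m^{-C})=o(m^{5-C})$. This proves the claim.

**Reading the answer.** Let $(k,t)$ be slot $j$ of $b$, and let $w$ be the reported weight of component $k$ in $\theta_{t+1}$. Up to negligible terms, $Nw-n'$ is the total responsibility of this worker for the probes. By (5), the claim, and $2^{-B}\le m^{-2C}$,
$$S_j:=\frac{Nw-n'}{(1+j\xi)^{\nu/2}}=\sum_{a\in\mathcal A}\pi_a\,\omega^{j\langle a,b\rangle}+O(m^{7-2C}).$$
Write
$$\prod_{i=1}^\nu\frac{x-\omega^i}{1-\omega^i}=\sum_{j=0}^\nu c_jx^j .$$
This polynomial equals $1$ at $x=1$ and vanishes at $\omega,\dots,\omega^\nu$. Its coefficients satisfy $\sum_j|c_j|\le(2/(1-\omega))^\nu\le m^\nu$. Since $\langle a,b\rangle\in\{0,\dots,\nu\}$ and $C=\nu+15$, we obtain
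$$\sum_jc_jS_j=\sum_{a:\,\langle a,b\rangle=0}\pi_a+O(m^{-C-8}).$$
The left-hand side exceeds $m^{-C-1}$ if and only if $b$ is orthogonal to some $a\in\mathcal A$. It can be evaluated accurately enough with $O(\log m)$-bit arithmetic. This decides the subproblem, and the theorem follows from Sec. 3.1. $\square$
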